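# Reinforcement Learning of POMDPs with Regret Additive in Observations and Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning from a single trajectory of an unknown partially observable Markov decision process (POMDP) with few hidden states, $Y$ observations and $A$ actions. Such a model has order $Y+A$ parameters, yet known regret bounds multiply a power of $Y$ by a power of $A$. We prove that the minimax regret over $N$ steps, against the best history-dependent policy, is $\sqrt{(Y+A)N}$, up to a polynomial in $\log N$, the number of states and the conditioning constants. As in earlier work on this benchmark, we assume positive transitions and a full-rank observation matrix. Only one action needs an invertible transition matrix. The main tool is an estimator for a bilinear model whose error in any fixed direction carries no dimension factor.

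## 1 Introduction

A reinforcement learning agent must estimate its environment, plan in the estimate, and decide how much reward to give up for information. In a POMDP, all three tasks concern a state that the agent never sees. Azizzadenesheli, Lazaric and Anandkumar (2016), cited below as ALA, showed that spectral methods achieve regret of order $\sqrt N$ in this setting. They were motivated by dialogue and medical applications, where a few hidden states generate many observations. Good scaling in $Y$ and $A$ was therefore one of their goals, and their bound is $\sqrt{YAN}$ times problem-dependent factors.

The product $YA$ is the cost of trying every action after every observation. A contextual bandit with no latent structure has the same cost. In a POMDP, however, an observation matters only through what it says about the hidden state, and an action only through what it does in that state. Experience with an action should therefore transfer from one observation to another.

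We show that this transfer is possible at the full statistical rate, while the agent is collecting reward. The agent becomes nearly optimal after about $Y+A$ steps, when almost all observation–action pairs are still untried.

### 1.1 Summary of Results

Here $\tilde O$ hides a polynomial in $\log N$, the number of hidden states and the conditioning constants. Our first result is stated in full as Theorem 1.

**Theorem (informal result on learning).** *The observable dynamics factor as $F_aD_y$, with one small matrix per action and one per observation. Using data from any mixture of policies, plus $\tilde O(\sqrt{(Y+A)N})$ exploratory steps, one can estimate the factors so that any fixed linear functional $\varphi$ has error $\tilde O(\|\varphi\|_{\Lambda^{-1}})$. Here $\Lambda$ is the information matrix of the data.*

Theorems 2 and 3 then determine the regret.

**Theorem (informal result on regret).** *There is an algorithm with regret $\tilde O(\sqrt{(Y+A)N})$ against the best history-dependent policy, for every $N$. For $N\ge Y+A$, every algorithm has regret $\Omega(\sqrt{(Y+A)N})$ on some well-conditioned two-state POMDP.*

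**Analysis of the learning algorithm.** Let $d=Y+A$. Exploring and then committing gives regret $d^{1/3}N^{2/3}$, so most of the information must come from nearly optimal play. Such play ties actions to observations and need not identify the two factors separately. One can linearize the product around a rough estimate, but worst-case treatment of the remainder costs a factor $\sqrt d$. We estimate the two factors from independent samples, so that the remainder behaves like noise. A short iteration on fresh data then removes the bias caused by unknown beliefs and an unknown data distribution.

**Analysis of the exploration–exploitation strategy.** We cut time into blocks of length $\sqrt{N/d}$. Restarting after each block is then affordable, and a rough model predicts the law of an entire block within a constant factor. This allows us to compute informative, nearly optimal policies inside the estimated model.

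### 1.2 Related Work

ALA compete with memoryless policies that give every action probability at least $\pi_{\min}$. Their bound also grows with the number of reward values and with $\pi_{\min}^{-2}\ge A^2$. Xiong et al. (2022) compete with the optimal belief-based policy and obtain regret $N^{2/3}$. Russo et al. obtain $\sqrt N$, first with a known observation model (2025a) and then with an unknown one (2025b). These three papers assume positive transitions, a full-rank observation matrix and invertibility for every action. Shaw et al. (2026) study parameter recovery when only some actions have full rank.

For episodic POMDPs, Jin et al. (2020) and Liu et al. (2022) need only a rank condition on the observations. To our knowledge, every published bound that covers unknown noisy sensors contains a product of powers of $Y$ and $A$. Counting parameters does not remove the product. In that wider episodic class, Chen et al. (2023) prove a sample complexity lower bound proportional to $A\sqrt Y$.

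Additive rates are known when hidden states are disclosed in hindsight (J. Lee et al., 2023), and for bandits whose contexts fall into a few exact clusters (C.-W. Lee et al., 2023). The closest method is the rough-estimate-then-linearize approach to low-rank bandits (Jun et al., 2019). With contexts, it gives $d^{3/4}\sqrt N$ (Jedra et al., 2024). The $\sqrt d$ cost of misspecification is discussed by Lattimore et al. (2020).

We borrow several ideas:

- three views conditioned on an action, from ALA;
- observable operators, from Hsu et al. (2012);
- independent samples for two nuisance estimates, from Newey and Robins (2018);
- log-determinant regularization, from Foster et al. (2020);
- an induction between true and estimated gaps, from Agarwal et al. (2014);
- projective contraction of filters, from Atar and Zeitouni (1997).

### 1.3 Paper Organization

Section 2 states the assumptions. Section 3 constructs the estimator, and Section 4 gives the algorithm and the regret bounds. All proofs are in Appendices A–E.

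## 2 Preliminaries

At step $t$, the hidden state $x_t\in[X]$ emits $y_t\in[Y]$ with probability $O_{y_t,x_t}$. The agent picks $a_t\in[A]$, and the state moves to $x_{t+1}$ with probability $[T_{a_t}]_{x_{t+1},x_t}$. The agent observes a reward $r_t\in[0,1]$, drawn from an unknown law that may depend on $(x_t,a_t,x_{t+1},y_{t+1})$. Its mean given $(x_t,a_t)=(x,a)$ is $\bar r_a(x)$. A *model* is a triple $M=(T,O,\bar r)$, and $o_y\in\mathbb R^X$ denotes row $y$ of $O$.

The history is $h_t=(y_1,a_1,\dots,y_{t-1},a_{t-1})$. Given $h_t$, a deterministic policy assigns an action $a_t(y)$ to each possible value $y$ of $y_t$. Let $V_N^*$ be the largest expected $N$-step reward of such a policy. The regret of a learner is
$$\mathrm{Reg}_N=V_N^*-\mathbb E\sum_{t=1}^N r_t .$$

**Assumption 1 (Positivity).** Every entry of every $T_a$ is at least $\epsilon$.

**Assumption 2 (Full column rank).** $\|Ov\|_1\ge\gamma\|v\|_1$ for all $v\in\mathbb R^X$.

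**Assumption 3 (One invertible action).** The smallest singular value of $T_1$ is at least $\sigma$.

The learner knows $N$, $X$, the constants $\epsilon,\gamma,\sigma\in(0,1]$, and which action is action 1. We use the $\ell_1$ norm in Assumption 2 because the singular values of a diffuse $O$ shrink with $Y$, which would hide a dependence on $Y$.

**Conventions.** Unmarked norms are Euclidean or Frobenius. For $N\ge2$, set
$$d=Y+A,\qquad L=\lceil100\log N\rceil,\qquad \rho=\Big\lceil\frac{XL}{\epsilon\gamma\sigma}\Big\rceil,\qquad B=\Big\lceil\sqrt{N/d}\,\Big\rceil,\qquad n=\zeta dB .$$
The tuning constants $\beta_1,\beta_2,\zeta$ are sufficiently large absolute integer powers of $\rho$, chosen in that order. We write $u\lesssim v$ if $u\le\rho^cv$ for an absolute constant $c$ that does not depend on the choice of $\zeta$. Thus a quantity that is $\lesssim\zeta^{-1/2}$ can be made as small as needed.

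If $N<\zeta^2d$, every learner has regret at most $\zeta\sqrt{dN}$. We therefore assume $N\ge\zeta^2d$. Our choices give
$$Bd/n=\zeta^{-1},\qquad Nd/n^2\le\zeta^{-2}. \tag{1}$$

Each statement made *with high probability* (w.h.p.) rests on concentration inequalities at level $O(e^{-L})$. Fewer than $N^{20}$ such events occur in the analysis, so their failure contributes $O(1)$ to the regret.

**Smoothing the sensor.** The learner replaces each observation by a uniform symbol with probability $1/B$. From now on, $M$ and $O$ refer to the smoothed process, so $O_{y,x}\ge1/(BY)$. Assumption 2 holds with $\gamma/3$, because $\|Ov\|_1\ge|\mathbf 1^\top v|$ and $\|Ov\|_1\ge(1-1/B)\gamma\|v\|_1-|\mathbf 1^\top v|/B$. Appendix D accounts for the loss in value.

**Segments.** Data are collected in segments. Before each one, the learner plays action 1 for $\lceil L/\epsilon\rceil$ steps and discards what it sees. The state's law is then within total variation $e^{-L}$ of the stationary law $\omega$ of $T_1$, whose entries are at least $\epsilon$. At a total cost of $Ne^{-L}$ in probability, we may assume that each segment starts from an independent draw of $\omega$.

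## 3 Learning the Parameters of the POMDP

### 3.1 The multi-view model

We use two kinds of segments. A *block* runs a deterministic policy for $B$ steps and records one further observation. A *probe of action $a$* observes $y_0$, plays action 1, observes $y_1$, plays $a$, and records $r_1$ and $y_2$.

Start with $n$ probes of action 1, and let $\nu_y$ be the empirical frequency of $y_0=y$. Among maps $\psi:[Y]\to[-1,1]^X$ with first coordinate identically 1, choose one that maximizes the smallest singular value of the empirical mean of $\psi(y_1)\psi(y_0)^\top$. Both $\nu$ and $\psi$ stay fixed from now on. Define
$$G=\sum_y\psi(y)o_y^\top,\qquad D_y=GT_1\,\mathrm{diag}(o_y)\,G^{-1},\qquad F_a=\begin{pmatrix}GT_a\\ \bar r_a^\top\end{pmatrix}T_1^{-1}G^{-1}.$$
The parameter vector $\theta=((F_a)_a,(D_y)_y)$ has dimension $p\lesssim d$. For any vector $v$ of this shape, $v_a$ and $v_y$ denote its action and observation matrices.

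Within a block, let $b_t$ be the law of $x_t$ given $h_t$, and put
$$q_t=Gb_t,\qquad \chi_t=\begin{pmatrix}\psi(y_{t+1})\\ r_t\end{pmatrix},\qquad s_y=A+\frac1{\nu_y},\qquad \bar s_t=1+\sum_{j<t}(1-\epsilon)^{t-1-j}s_{y_j}.$$
Note that $\sum_y\nu_ys_y=d$. Let $\mathcal F_t$ be generated by earlier segments, the current policy, $x_{\le t}$, $y_{<t}$ and $r_{<t-1}$.

**Lemma 1.** *W.h.p., $\|G^{-1}\|\lesssim1$, $\|F_a\|\lesssim1$, $\|D_y\|\lesssim\nu_y$ and $s_y/n\le2/\zeta$. Also $O_{y,x}\lesssim\nu_y\lesssim\langle o_y,b\rangle$ for every distribution $b$ with entries at least $\epsilon/3$. In every later segment,*
$$\mathbb E\big[\mathbb 1\{y_t=y\}\chi_t-F_{a_t(y)}D_y\psi(y_t)\,\big|\,\mathcal F_t\big]=0. \tag{2}$$

In particular, the first coordinate of $F_{a_t(y)}D_yq_t$ is $\mathbb P(y_t=y\mid h_t)$. Its last coordinate is $\mathbb E[\mathbb 1\{y_t=y\}r_t\mid h_t]$.

### 3.2 Recovery of the factors from probes

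For a probe of action 1, let $Q_j=\mathbb E[\psi(y_j)\psi(y_0)^\top]=GT_1^j\,\mathrm{diag}(\omega)G^\top$ for $j=1,2$. Equation (2) gives
$$P_y:=\mathbb E_1[\mathbb 1\{y_1=y\}\psi(y_2)\psi(y_0)^\top]=D_yQ_1,\qquad P_a:=\mathbb E_a[\chi_1\psi(y_0)^\top]=F_aQ_2,$$
where the subscript on $\mathbb E$ is the probed action.

Take weights $w_a\ge1/A$ with $\sum_aw_a\lesssim1$. Estimate all $P_y$ and $Q_1$ by empirical means over $n$ probes. Estimate $Q_2$ from another $n$ probes, and each $P_a$ from $\lceil nw_a\rceil$ further probes. Let $\tilde\theta$ consist of $\tilde D_y=\hat P_y\hat Q_1^{-1}$ and $\tilde F_a=\hat P_a\hat Q_2^{-1}$. The families $\tilde D$ and $\tilde F$ are independent. Define the diagonal matrix $W$ by
$$\|v\|_W^2=n\sum_aw_a\|v_a\|^2+n\sum_y\|v_y\|^2/\nu_y,$$
and write $W_0$ for the case $w_a=1/A$.

**Lemma 2.** *For each fixed $\varphi$, w.h.p. $|\langle\varphi,\tilde\theta-\theta\rangle|\lesssim\|\varphi\|_{W^{-1}}$. In particular, w.h.p. $\|\tilde F_a-F_a\|\lesssim\sqrt{A/n}$ and $\|\tilde D_y-D_y\|\lesssim\sqrt{\nu_y/n}$ for all $a,y$.*

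Run this procedure once with $w_a=1/A$, and let $\tilde q$ be the mean of $\psi(y_0)$ over its first $n$ probes. We use primes for quantities computed in another model $M'$. Let $\mathcal M$ be the set of models that satisfy Assumptions 1 and 3 and, for all $a,y$,
$$\|G'^{-1}\|\le\beta_1,\quad \|G'\omega'-\tilde q\|\le\frac{\beta_1}{\sqrt n},\quad \|F_a'-\tilde F_a\|\le\beta_1\sqrt{\frac An},\quad \|D_y'-\tilde D_y\|\le\beta_1\sqrt{\frac{\nu_y}n}.$$
W.h.p. $M\in\mathcal M$. We condition on this event and on that of Lemma 1. Every $M'\in\mathcal M$ then satisfies
$$\|F_a'-F_a\|\lesssim\sqrt{A/n},\qquad\|D_y'-D_y\|\lesssim\sqrt{\nu_y/n},\qquad\|F_a'D_y'-F_aD_y\|\lesssim\nu_y\sqrt{s_y/n}. \tag{3}$$

### 3.3 Refinement from on-policy data

Fix a pilot model $\hat M\in\mathcal M$, with factors $\hat F,\hat D$, predictions $\hat q_t$ and expectation $\hat{\mathbb E}$. The derivative of the product $F_aD_y$ at the pilot is
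$$J_{a,y}(v)=v_a\hat D_y+\hat F_av_y .$$
Abbreviate $J_{t,y}=J_{a_t(y),y}$. For a distribution $\mu$ over deterministic $B$-step policies, define the quadratic forms
$$S_t(v)=\sum_y\nu_y^{-1}\|J_{t,y}(v)\hat q_t\|^2,\qquad \Sigma(\mu)=\hat{\mathbb E}_\mu\sum_{t=1}^BS_t .$$
We identify quadratic forms with symmetric matrices.

**Algorithm 1 (refinement).** The inputs are $\hat M$, $\mu$ and an integer $m\le N/B$.

1. Set
$$w_a=\frac1A+\frac1{Bd}\,\hat{\mathbb E}_\mu\sum_{t,y}\mathbb 1\{a_t(y)=a\}\,\nu_y(s_y+\bar s_t),\qquad \Lambda=W+m\Sigma(\mu).$$
2. Compute a new $\tilde\theta$ from fresh probes with these weights. Set $u_0=0$.
3. For $i=0,\dots,L-1$, run $m$ fresh blocks with policies drawn independently from $\mu$. Set $u_{i+1}=u_i+\Lambda^{-1}(Z_i-Wu_i)$, where the vector $Z_i$ is defined by
$$\langle v,Z_i\rangle=\sum_{\text{blocks}}\sum_{t,y}\frac1{\nu_y}\Big\langle J_{t,y}(v)\hat q_t,\ \mathbb 1\{y_t=y\}\chi_t-\big(\tilde F_{a_t(y)}\tilde D_y+J_{t,y}(u_i)\big)\psi(y_t)\Big\rangle .$$
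4. Return $\theta^+=\tilde\theta+u_L$ and $\Lambda$.

**Theorem 1 (Learning parameters).** *Algorithm 1 uses $\lesssim n$ probes. For every $\varphi$ fixed before its data are drawn, w.h.p.*
$$|\langle\varphi,\theta^+-\theta\rangle|\lesssim\|\varphi\|_{\Lambda^{-1}}.$$

**Remark 1 (dimensionality).** A confidence ellipsoid would give $\sqrt d\,\|\varphi\|_{\Lambda^{-1}}$, which leads to regret $d\sqrt N$. Even without that loss, the linearization leaves a remainder of order $d/n$ per step. Treating it as adversarial multiplies it by $\sqrt d$, and balancing $n$ against $Nd^{3/2}/n$ gives $d^{3/4}\sqrt N$. Theorem 1 avoids both losses.

## 4 Spectral Exploration by Design

**The algorithm.** Let $V_k(b)$ be the optimal $k$-step value from belief $b$. For a $B$-step policy $\pi$, let $\mathrm{gap}(\pi)$ be $V_B(\omega)$ minus the expected reward of $\pi$ from $\omega$. Let $\mathrm{gap}_k$ be the same quantity in the model $M_k$. Gaps extend linearly to mixtures.

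**Algorithm 2.** Compute $\nu$, $\psi$ and $\mathcal M$, and pick any $M_0\in\mathcal M$. Until $N$ steps have passed, run episodes $k=0,1,\dots$ with pilot $\hat M=M_k$, $m=2^k$ and $\Delta_k=\sqrt{Bd/m}$.

1. Choose a mixture $\mu_k$ that minimizes
$$\mathrm{gap}_k(\mu)-\frac{\Delta_k}{d}\log\det\big(W_0+m\Sigma(\mu)\big). \tag{4}$$
2. Run Algorithm 1 on $(M_k,\mu_k,m)$. Put $\mathrm{wd}(a,y,q)=\max_{\|v\|_\Lambda\le1}\|J_{a,y}(v)q\|$.
3. Let $M_{k+1}$ be any model in $\mathcal M$ whose parameter $\theta'$ satisfies
$$\|J_{a,y}(\theta'-\theta^+)q\|\le\beta_2\,\mathrm{wd}(a,y,q)\quad\text{for all }a,\ y\text{ and }q\in\mathbb R^X. \tag{5}$$

If any step is undefined, the learner plays arbitrarily from then on.

**Regret analysis.**

**Theorem 2 (Regret bound).** *There is an absolute constant $c$ such that, under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathrm{Reg}_N\le\rho^{\,c}\sqrt{(Y+A)N},\qquad\text{where }\rho=O\Big(\frac{X\log N}{\epsilon\gamma\sigma}\Big).$$

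**Theorem 3 (Lower bound).** *There is an absolute constant $c'>0$ with the following property. Let $Y\ge4$, $A\ge2$ and $N\ge Y+A$. Every learner has $\mathrm{Reg}_N\ge c'\sqrt{(Y+A)N}$ on some POMDP with $X=2$, $\epsilon=1/4$, $\gamma=1/2$ and $\sigma_{\min}(T_a)=1/2$ for all $a$.*

**Remark 2 (comparison with ALA).** The sequence $\max_bV_k(b)$ is subadditive. With Lemma 5(a) below, this gives $V_N^*\ge N\eta-1/\epsilon$ for the long-run average reward $\eta$ of any policy. Theorem 2 therefore also bounds the expected regret against ALA's memoryless benchmark. It does not depend on $\pi_{\min}$ or on the number of reward values. Assumption 3 is weaker than their invertibility assumption, while Assumption 1 is stronger than their ergodicity assumption.

**Remark 3 (continuous observations).** Suppose observations lie in $[0,1]^k$ and have Lipschitz densities satisfying Assumption 2. Binning into $j^k$ cubes changes each density by $O(1/j)$ in $L_1$. For large $j$ this preserves Assumption 2 with $\gamma/2$, and by Lemma 5(b) it costs $O(N/j)$ in value. Taking $j=\lceil N^{1/(k+2)}\rceil$ gives regret $\tilde O(\sqrt{AN}+N^{(k+1)/(k+2)})$. The nonparametric term does not involve $A$.

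**Remark 4 (computation).** Like ALA, we assume optimization oracles. Ours choose $\psi$, minimize (4), and find models in $\mathcal M$ satisfying (5). We make no claim about running time.

## 5 Conclusion

With few hidden states, the costs of learning the sensor and learning the actions add, and the sum is optimal. Three questions remain. We have not optimized the polynomial in $X$ and the conditioning constants. We do not know whether additivity survives without Assumption 3, or with Assumption 1 weakened to ergodicity. Finally, our benchmark policies use past observations and actions, and policies that also filter on past rewards would need a larger parametrization.

## 6 Table of Notation

| Symbol | Meaning |
|---|---|
| $d,\ B,\ n$ | $Y+A$, block length, probe budget |
| $\nu_y,\ s_y,\ \bar s_t$ | observation frequency, local error scale, filter error scale |
| $\psi,\ G,\ q_t$ | features, their means by state, their predicted mean |
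| $F_a,\ D_y,\ \theta$ | action factor, observation factor, all factors |
| $J_{a,y}$ | derivative of the product at the pilot |
| $W,\ \Sigma,\ \Lambda$ | information from probes, from one block, and in total |
| $\mathcal M,\ M_k$ | roughly correct models, pilot in episode $k$ |

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- R. Atar, O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 1997.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- K. Azizzadenesheli, A. Lazaric, A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. COLT, 2016.
- F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. ICML, 2023.
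- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
- C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.
- K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
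- J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- W. Newey, J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. Preprint, 2018.
- A. Russo, A. M. Metelli, M. Restelli. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. AISTATS, 2025a.
- A. Russo, A. M. Metelli, M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. NeurIPS, 2025b.
- E. Seneta. *Non-negative Matrices and Markov Chains.* Springer, 2006.
- S. Shaw, T. Manderson, C. Kessens, N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.
- Y. Xiong, N. Chen, X. Gao, X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 2022.

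## Appendix A. Proofs of Lemmas 1 and 2

We use Freedman's (1975) inequality throughout. Consider martingale differences bounded by $b$, and fix a number $v$. With probability at least $1-2e^{-L}$, either their total conditional variance exceeds $v$, or their sum has absolute value at most $\sqrt{2vL}+bL$. In particular, adapted terms in $[0,b]$ whose conditional means total at most $v$ have sum $\lesssim v+b$ w.h.p.

**Proof of Lemma 1.** Let $p_y=\langle o_y,\omega\rangle$. Since $np_y\ge n/(BY)\ge\zeta$, w.h.p. $p_y/2\le\nu_y\le2p_y$ for all $y$. Hence $s_y\le A+2BY\le2n/\zeta$. The comparisons involving $\nu_y$ follow from $\epsilon\|o_y\|_1\le p_y\le\|o_y\|_1$.

By Assumption 2 and duality, $O^\top[-1,1]^Y$ contains $(\gamma/3)[-1,1]^X$. So some admissible $\psi$ has a matrix $G$ with rows $\mathbf 1^\top,\frac\gamma3\mathbf e_2^\top,\dots,\frac\gamma3\mathbf e_X^\top$. For this choice, $\sigma_{\min}(Q_1)\gtrsim1$.

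For $f,f'\in[-1,1]^Y$, the sampling error of the mean of $f(y_1)f'(y_0)$ is bilinear in $(f,f')$, so it is largest at sign vectors. By Hoeffding's inequality and a union bound over $4^Y$ pairs, it is uniformly $\lesssim\sqrt{Y/n}\le\zeta^{-1/2}$, except with probability $e^{-L}$. The empirical maximizer therefore also has $\sigma_{\min}(Q_1)\gtrsim1$. This gives $\|G^{-1}\|\lesssim1$, and the bounds on $F_a$ and $D_y$ follow.

Given $\mathcal F_t$, the action $a=a_t(y)$ is fixed and $\psi(y_t)$ has mean $G\mathbf e_{x_t}$. The mean of $\mathbb 1\{y_t=y\}\chi_t$ is
$$O_{y,x_t}\begin{pmatrix}GT_a\\ \bar r_a^\top\end{pmatrix}\mathbf e_{x_t}=F_aD_yG\mathbf e_{x_t}.$$
This proves (2). ∎

**Proof of Lemma 2.** W.h.p., $\|\hat Q_j-Q_j\|\lesssim n^{-1/2}$ and hence $\|\hat Q_j^{-1}\|\lesssim1$. We have
$$\tilde D_y-D_y=\big[(\hat P_y-P_y)-D_y(\hat Q_1-Q_1)\big]\hat Q_1^{-1}.$$
The last factor is the same for all $y$, so
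$$\Big|\sum_y\langle\varphi_y,\tilde D_y-D_y\rangle\Big|\lesssim\Big\|\sum_y\varphi_y^\top(\hat P_y-P_y)\Big\|+n^{-1/2}\sum_y\nu_y\|\varphi_y\|.$$
The second term is at most $\|\varphi\|_{W^{-1}}$ by Cauchy–Schwarz.

The first term is the norm of an $X\times X$ matrix whose entries are sums of independent centered variables. Their total variance is $\lesssim\sum_y\nu_y\|\varphi_y\|^2/n\le\|\varphi\|^2_{W^{-1}}$. Each variable is $\lesssim\max_y\|\varphi_y\|/n\le\|\varphi\|_{W^{-1}}$, because $n\nu_y\ge1$. Freedman's inequality gives the required bound.

In the same way,
$$\Big|\sum_a\langle\varphi_a,\tilde F_a-F_a\rangle\Big|\lesssim\Big\|\sum_a\varphi_a^\top(\hat P_a-P_a)\Big\|+n^{-1/2}\sum_a\|\varphi_a\|.$$
Here the total variance is $\lesssim\sum_a\|\varphi_a\|^2/(nw_a)$, and each variable is $\lesssim\max_a\|\varphi_a\|/(nw_a)$. For the last term, use Cauchy–Schwarz and $\sum_aw_a\lesssim1$. The final assertion follows by taking $\varphi$ to be each coordinate vector. ∎

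## Appendix B. Comparing Nearby Models

Fix $M'\in\mathcal M$ and a deterministic policy. Let $b_t'$ be the filter of $M'$ started from $\omega'$, and let $q_t'=G'b_t'$. With $a=a_t(y)$, define
$$\mathrm{err}_t(y)=\|(F_a'D_y'-F_aD_y)q_t'\|.$$
By (3), $\mathrm{err}_t(y)/\nu_y\lesssim\sqrt{s_y/n}\lesssim\zeta^{-1/2}$.

**Lemma 3 (Filters).** *On every history the filter of $M'$ is well defined, and:*

*(a)* $\displaystyle\|q_t'-q_t\|\lesssim\frac{(1-\epsilon)^{t-1}}{\sqrt n}+\sum_{j<t}(1-\epsilon)^{t-1-j}\frac{\mathrm{err}_j(y_j)}{\nu_{y_j}}\lesssim\sqrt{\bar s_t/n}$.

*(b)* $\|F_a'D_y'q_t'-F_aD_yq_t\|\lesssim\mathrm{err}_t(y)+\nu_y\|q_t'-q_t\|\lesssim\nu_y\sqrt{(s_y+\bar s_t)/n}$.

*(c) The probabilities $\mathbb P'(y\mid h_t)$ and $\mathbb P(y\mid h_t)$ are within a factor 2. Moreover, $\mathbb E\bar s_t\lesssim d$ and $\mathbb E'\bar s_t\lesssim d$.*

**Proof.** For positive vectors, let $d_H(u,v)=\log\max_{i,j}\frac{u_iv_j}{u_jv_i}$. Birkhoff's theorem (Seneta, 2006, Chapter 3) says that a positive matrix whose cross ratios are at most $\epsilon^{-2}$ contracts $d_H$ by the factor $\frac{1-\epsilon}{1+\epsilon}$. This applies to $T_a\,\mathrm{diag}(o_y)$.

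Let $c_t=G^{-1}q_t'$. The first rows of $G$ and $G'$ both equal $\mathbf 1^\top$, so the entries of $c_t$ sum to one. The definition of $\mathcal M$ gives $c_1>0$ and $d_H(c_1,b_1)\lesssim n^{-1/2}$.

Suppose $c_t>0$ and $d_H(c_t,b_t)\le1$. Then the entries of $c_t$ are at least $\epsilon/3$. The unnormalized update $G^{-1}G'T_a'\,\mathrm{diag}(o_y')b_t'$ differs from $T_a\,\mathrm{diag}(o_y)c_t$ by $\lesssim\mathrm{err}_t(y)$. Every entry of the latter vector is $\gtrsim\nu_y$, so the relative perturbation is $\lesssim\zeta^{-1/2}$. Hence $c_{t+1}$ is well defined and positive, and for some $C\lesssim1$,
$$d_H(c_{t+1},b_{t+1})\le(1-\epsilon)\,d_H(c_t,b_t)+C\,\mathrm{err}_t(y_t)/\nu_{y_t}.$$
For large $\zeta$ the right side is at most 1, which continues the induction.

Since $\|c_t-b_t\|_1\le2d_H(c_t,b_t)$, unrolling gives the first bound in (a). Cauchy–Schwarz gives the second. Part (b) follows from the triangle inequality and $\|D_y\|\lesssim\nu_y$.

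For (c), take the first coordinate in (b), and use $\mathbb P(y\mid h_t)\gtrsim\nu_y$ and $\bar s_t/n\lesssim1/\zeta$. In either model, the conditional mean of $s_{y_t}$ is then $\lesssim\sum_y\nu_ys_y=d$. ∎

**Lemma 4 (Change of measure over a block).** *For every nonnegative function $f$ of $y_1,\dots,y_B$,*
$$\mathbb Ef\le1.1\,\mathbb E'f+4e^{-L}\sup f .$$
*The same holds with $\mathbb E$ and $\mathbb E'$ exchanged.*

**Proof.** Under $\mathbb P$, the variables $\ell_t=\mathbb P'(y_t\mid h_t)/\mathbb P(y_t\mid h_t)-1$ are martingale differences. Lemma 3 gives
$$\ell_t^2\lesssim(s_{y_t}+\bar s_t)/n\lesssim1/\zeta,\qquad\mathbb E[\ell_t^2\mid h_t]\lesssim(d+\bar s_t)/n .$$
The terms $s_{y_t}/n$ are at most $2/\zeta$, and their conditional means total $\lesssim Bd/n=1/\zeta$. So their sum is $\lesssim1/\zeta$, except with probability $2e^{-L}$.

On this event, $\sum_t\ell_t^2$ and the total conditional variance are both $\lesssim1/\zeta$, because $\sum_t\bar s_t\le B+\epsilon^{-1}\sum_ts_{y_t}$. Freedman's inequality now shows that, except with probability $4e^{-L}$,
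$$\Big|\sum_t\log(1+\ell_t)\Big|\le\Big|\sum_t\ell_t\Big|+\sum_t\ell_t^2\lesssim\zeta^{-1/2}.$$
The likelihood ratio then lies in $[1/1.1,\,1.1]$. The argument under $\mathbb P'$ is identical. ∎

## Appendix C. Proof of Theorem 1

Condition on everything that precedes the data of Algorithm 1. Lemma 3(c) gives $\sum_aw_a\lesssim1$. This bounds the number of probes and allows us to use Lemma 2.

Let $\xi=\tilde\theta-\theta$ and $\delta_i=u_i+\xi$, so that $\delta_L=\theta^+-\theta$. Direct expansion gives
$$\tilde F_a\tilde D_y+J_{a,y}(u_i)-F_aD_y=J_{a,y}(\delta_i)+U_{a,y}, \tag{6}$$
where
$$U_{a,y}=\xi_a(\tilde D_y-\hat D_y)+(F_a-\hat F_a)\xi_y .$$
We also have $\|J_{a,y}(v)\|\lesssim\nu_y\|v_a\|+\|v_y\|$. Therefore, on every block,
$$\sum_tS_t(v)\lesssim\frac{Bd}{n}\|v\|_W^2\le\|v\|_W^2 . \tag{7}$$

For arrays of vectors $z_{t,y}$ determined by the policy and $h_t$, define under the true model
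$$[z,z']=m\,\mathbb E_\mu\sum_{t,y}\nu_y^{-1}\langle z_{t,y},z'_{t,y}\rangle,\qquad|z|^2=[z,z].$$
We write $J(v)\hat q$ for the array $J_{t,y}(v)\hat q_t$, and use similar notation for other arrays.

**Step 1 (the probes dominate second-order terms).** We claim that
$$\|z_{t,y}\|\lesssim\nu_y\|v_{a_t(y)}\|\sqrt{\frac{s_y+\bar s_t}n}+\|v_y\|\sqrt{\frac{A+\bar s_t}n}\quad\text{implies}\quad|z|\lesssim\frac{\|v\|_W}\zeta. \tag{8}$$
By Lemma 4 and the choice of $w_a$,
$$\mathbb E_\mu\sum_{t,y}\mathbb 1\{a_t(y)=a\}\,\nu_y(s_y+\bar s_t)\le1.1\,Bd\,w_a .$$
Also $\mathbb E(A+\bar s_t)\lesssim d$. Hence
$$|z|^2\lesssim\frac{mBd}n\Big(\sum_aw_a\|v_a\|^2+\sum_y\frac{\|v_y\|^2}{\nu_y}\Big)\le\frac{Nd}{n^2}\|v\|_W^2,$$
and (1) proves (8).

**Step 2 (contraction).** Define a matrix $H$ by
$$\langle v,Hv'\rangle=\langle v,Wv'\rangle+[J(v)\hat q,\,J(v')q].$$
It does not depend on the new data. Lemma 4 and (7) give
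$$\big|\,|J(v)\hat q|^2-m\langle v,\Sigma(\mu)v\rangle\,\big|\le\tfrac14\|v\|_\Lambda^2 .$$
In particular $|J(v)\hat q|\le2\|v\|_\Lambda$. The symmetric bilinear form associated with this difference also has norm at most $1/4$.

By Lemma 3(a) and (8), $|J(v')(q-\hat q)|\lesssim\|v'\|_W/\zeta$. Combining these bounds,
$$|\langle v,(\Lambda-H)v'\rangle|\le\tfrac12\|v\|_\Lambda\|v'\|_\Lambda .$$
So $K=I-\Lambda^{-1}H$ has operator norm at most $1/2$ with respect to $\|\cdot\|_\Lambda$.

Define the vector $\bar U$ by $\langle v,\bar U\rangle=[J(v)\hat q,\,Uq]$. Let $\eta_i$ be $Z_i$ minus its mean given all earlier data. By (2) and (6),
$$\delta_{i+1}=K\delta_i+\Lambda^{-1}(W\xi-\bar U+\eta_i).$$
Put $v^{(l)}=\Lambda^{-1}(K^\top)^l\varphi$. Unrolling gives
$$\langle\varphi,\delta_i\rangle=\langle\varphi,K^i\xi\rangle+\sum_{j<i}\big\langle v^{(i-1-j)},\,W\xi-\bar U+\eta_j\big\rangle . \tag{9}$$
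The vectors $v^{(l)}$ are deterministic and satisfy $\|v^{(l)}\|_\Lambda\le2^{-l}\|\varphi\|_{\Lambda^{-1}}$. In Steps 3 and 4, $v$ is any deterministic vector with $\|v\|_\Lambda\le1$.

**Step 3 (the remainder behaves like noise).** Lemma 2 gives $|\langle v,W\xi\rangle|\lesssim\|v\|_W\le1$ w.h.p.

Split $\langle v,\bar U\rangle$ according to the two terms of $U$. The term $(F_a-\hat F_a)\xi_y$ contributes a deterministic linear functional of $\xi$. By Cauchy–Schwarz, (3) and (8), this functional has $W^{-1}$-norm $\lesssim1/\zeta$. Lemma 2 bounds its value.

For the term $\xi_a(\tilde D_y-\hat D_y)$, condition on $\tilde D$. W.h.p., $\|\tilde D_y-\hat D_y\|\lesssim\nu_y\sqrt{s_y/n}$ for all $y$. The contribution is then a fixed linear functional of $(\xi_a)_a$, again of $W^{-1}$-norm $\lesssim1/\zeta$ by (8). Since $\tilde F$ is independent of $\tilde D$, Lemma 2 applies conditionally. Thus, w.h.p.,
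$$|\langle v,W\xi-\bar U\rangle|\lesssim1. \tag{10}$$

**Step 4 (sampling noise).** Suppose that $|\langle\varphi',\delta_j\rangle|\le\tau\|\varphi'\|_{\Lambda^{-1}}$ for every coordinate vector $\varphi'$. We show that, w.h.p. over the blocks of iteration $j$,
$$|\langle v,\eta_j\rangle|\lesssim1+\tau\zeta^{-1/2}. \tag{11}$$
By (6), each block contributes $\sum_t\varepsilon_t-\Xi$ to $\langle v,Z_j\rangle$, where
$$\varepsilon_t=\sum_y\nu_y^{-1}\big\langle J_{t,y}(v)\hat q_t,\ \mathbb 1\{y_t=y\}\chi_t-F_{a_t(y)}D_y\psi(y_t)\big\rangle,$$
$$\Xi=\sum_{t,y}\nu_y^{-1}\big\langle J_{t,y}(v)\hat q_t,\ (J_{t,y}(\delta_j)+U_{a_t(y),y})\psi(y_t)\big\rangle .$$

By (2), $\varepsilon_t$ has mean zero given $\mathcal F_t$, and it is $\mathcal F_{t+2}$-measurable. The even and odd terms, taken across all blocks, therefore form two martingale difference sequences. Lemma 1 gives
$$\mathbb E[\varepsilon_t^2\mid\mathcal F_t]\lesssim S_t(v),\qquad|\varepsilon_t|\lesssim\max_a\|v_a\|+\max_y\|v_y\|/\nu_y\lesssim1 .$$
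The block sums $\sum_tS_t(v)$ are independent. They are $\lesssim1$ by (7), and their means total $|J(v)\hat q|^2\le4$. So their total is $\lesssim1$ w.h.p. Freedman's inequality then shows that the sum of all $\varepsilon_t$ is $\lesssim1$ in absolute value.

For $\Xi$, the hypothesis and $\Lambda\succeq W$ give $\|(\delta_j)_a\|\lesssim\tau\sqrt{A/n}$ and $\|(\delta_j)_y\|\lesssim\tau\sqrt{\nu_y/n}$. Together with Lemma 2 and (3), this yields
$$\|J_{a,y}(\delta_j)+U_{a,y}\|\lesssim(1+\tau)\,\nu_y\sqrt{s_y/n}.$$
Cauchy–Schwarz and (1) give $\Xi^2\lesssim(1+\tau)^2\zeta^{-1}\sum_tS_t(v)$. The $m$ independent copies of $\Xi$ thus have squared range and total variance $\lesssim(1+\tau)^2/\zeta$. Their centered sum is $\lesssim(1+\tau)\zeta^{-1/2}$ in absolute value w.h.p., which proves (11).

**Step 5 (induction).** Let $\Phi$ consist of $\varphi$ and all coordinate vectors. We apply (10) and (11) to the normalized vectors $v^{(l)}$ generated by each member of $\Phi$. For large $\zeta$, the two bounds sum to at most $C+\tau/4$, with $C\lesssim1$.

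Lemma 2 gives $\|\xi\|_\Lambda^2\lesssim d+Nd/n$, so $\|\xi\|_\Lambda\le N$. Define $\tau_0=N$ and $\tau_{i+1}=\frac34\tau_i+C$. By (9) and induction on $i$, w.h.p. every nonzero $\varphi'\in\Phi$ satisfies
$$\frac{|\langle\varphi',\delta_i\rangle|}{\|\varphi'\|_{\Lambda^{-1}}}\le2^{-i}N+\sum_{j<i}2^{-(i-1-j)}\Big(C+\frac{\tau_j}4\Big)=\tau_i .$$
Finally, $\tau_L\le(3/4)^LN+4C\lesssim1$. ∎

## Appendix D. Proof of Theorem 2

**Lemma 5.** *Under Assumption 1:*

*(a) $\max V_k-\min V_k\le1/\epsilon$ for every $k$.*

*(b) Changing each column of $O$ by at most $\kappa$ in $\ell_1$, with $T$ and $\bar r$ fixed, changes $V_k$ by at most $2k\kappa/\epsilon^2$.*

**Proof.** (a) Fix a belief $b$. Every belief reached after a transition dominates $\epsilon b$ entrywise. Since $V_{k-1}$ is convex,
$$\max V_k\le1+\epsilon V_{k-1}(b)+(1-\epsilon)\max V_{k-1}.$$
Also $V_k(b)\ge V_{k-1}(b)$. Hence $\max V_k-V_k(b)\le1+(1-\epsilon)(\max V_{k-1}-V_{k-1}(b))$, and (a) follows by induction.

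(b) Let $c=\min V_{k-1}$. Write $V_{k-1}(b)-c=\max_\alpha\langle\alpha,b\rangle$, a maximum of finitely many linear functions. Bellman's equation reads
$$V_k(b)=c+\sum_y\max_af_a(\mathrm{diag}(o_y)b),\qquad f_a(u)=\langle\bar r_a,u\rangle+\max_\alpha\langle\alpha,T_au\rangle .$$
By (a), every $\alpha$ has entries at most $1/\epsilon$. A maximizer at a belief with entries at least $\epsilon$ has nonnegative value there, so its entries are at least $-1/\epsilon^2$. Thus $f_a$ is $2\epsilon^{-2}$-Lipschitz in $\ell_1$ on the nonnegative orthant.

Changing the sensor therefore changes the right side of Bellman's equation by at most $2\kappa/\epsilon^2$. Bellman operators are nonexpansive, so these errors add. The same proof applies when the new sensor has densities. ∎

For $M'\in\mathcal M$, let $\mathcal E(\pi)=\mathbb E_\pi\sum_{t,y}\mathrm{err}_t(y)$. Let $\pi^*$ and $\pi'$ be the Bellman-greedy $B$-step policies of $M$ and $M'$.

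**Lemma 6.** *There is $C\lesssim1$ such that every deterministic policy $\pi$ satisfies*
$$\mathrm{gap}(\pi)\le2\,\mathrm{gap}'(\pi)+C\big(1+\mathcal E(\pi)+\mathcal E(\pi^*)\big),$$
$$\mathrm{gap}'(\pi)\le2\,\mathrm{gap}(\pi)+C\big(1+\mathcal E(\pi)+\mathcal E(\pi')\big).$$

**Proof.** Define
$$\mathrm{adv}_t=V'_{B-t+1}(b_t')-\mathbb E'_\pi[r_t+V'_{B-t}(b'_{t+1})\mid h_t]\in[0,B],$$
and let $I(\pi)=\mathbb E_\pi\sum_t\mathrm{adv}_t$. Since $\mathrm{gap}'(\pi)=\mathbb E'_\pi\sum_t\mathrm{adv}_t$, Lemma 4 gives
$$I\le1.1\,\mathrm{gap}'+1,\qquad\mathrm{gap}'\le1.1\,I+1.$$

Put $z=V_B'(\omega')-V_B(\omega)$. Telescoping under the true model gives
$$z+\mathrm{gap}(\pi)-I(\pi)=\mathbb E_\pi\sum_t(\mathbb E'_\pi-\mathbb E_\pi)\big[r_t+V'_{B-t}(b'_{t+1})\mid h_t\big].$$
By Lemma 5(a), the $t$-th summand is $\lesssim\sum_y\|F_a'D_y'q_t'-F_aD_yq_t\|$ in absolute value, where $a=a_t(y)$. Lemma 3(a,b) and $\mathbb P(y\mid h_t)\lesssim\nu_y$ then give
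$$|z+\mathrm{gap}(\pi)-I(\pi)|\lesssim1+\mathcal E(\pi).$$
Taking $\pi=\pi^*$ shows that $-z\lesssim1+\mathcal E(\pi^*)$. Taking $\pi=\pi'$, for which $I=0$, shows that $z\lesssim1+\mathcal E(\pi')$. Substituting these bounds proves the lemma. ∎

**Proof of Theorem 2.** Every episode that starts has $m\le N/B\le dB$, because its predecessor, if any, completed $Lm/2$ blocks. In particular $\Delta_k\ge1$.

**Step 1 (the true model satisfies (5)).** For each $(a,y)$, the entries of $J_{a,y}(\cdot)$ span a space of linear functionals of dimension at most $X(X+1)$. Apply Theorem 1 to a $\Lambda^{-1}$-orthonormal basis of this space. W.h.p., its conclusion then holds on the whole space. For a unit vector $z$, the functional $v\mapsto\langle z,J_{a,y}(v)q\rangle$ lies in this space and has $\Lambda^{-1}$-norm at most $\mathrm{wd}(a,y,q)$. So $M$ satisfies (5) for a suitable $\beta_2$, and $M_{k+1}$ exists.

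**Step 2 (error of the new model).** Let $M'=M_{k+1}$. Then
$$F_a'D_y'-F_aD_y=J_{a,y}(\theta'-\theta)+(F_a'-\hat F_a)(D_y'-\hat D_y)-(F_a-\hat F_a)(D_y-\hat D_y).$$
By (3), the two products have norm $\lesssim\nu_ys_y/n$. Lemma 3(a), applied to both $M'$ and $\hat M$, gives $\|q_t'-\hat q_t\|\lesssim\sqrt{\bar s_t/n}$. Since $\theta$ and $\theta'$ both satisfy (5),
$$\mathrm{err}_t(y)\lesssim\mathrm{wd}(a_t(y),y,\hat q_t)+\nu_y(s_y+\bar s_t)/n .$$
An operator norm is at most the Frobenius norm, so $\sum_y\mathrm{wd}(a_t(y),y,\hat q_t)^2/\nu_y\le\mathrm{tr}(\Lambda^{-1}S_t)$. Cauchy–Schwarz, Lemma 3(c), Lemma 4 and (1) now give
$$\mathcal E(\pi)\lesssim1+\sqrt{B\,\mathrm{tr}(\Lambda^{-1}\Sigma(\pi))}\quad\text{for every }\pi. \tag{12}$$

**Step 3 (the design).** Let $\Lambda_0=W_0+m\Sigma(\mu_k)$. Then $\Lambda_0\preceq\Lambda$ and $m\,\mathrm{tr}(\Lambda_0^{-1}\Sigma(\mu_k))\le p$. Differentiate (4) at $\mu_k$ in the direction of $\pi$, and use $m\Delta_k/d=B/\Delta_k$. This gives
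$$\mathrm{gap}_k(\mu_k)+\frac B{\Delta_k}\mathrm{tr}(\Lambda_0^{-1}\Sigma(\pi))\le\mathrm{gap}_k(\pi)+\frac pd\,\Delta_k .$$
Taking $\pi$ optimal for $M_k$ gives the first bound below. Combining with (12) gives the second:
$$\mathrm{gap}_k(\mu_k)\lesssim\Delta_k,\qquad\mathcal E(\pi)\lesssim\Delta_k+\sqrt{\Delta_k\,\mathrm{gap}_k(\pi)}. \tag{13}$$

**Step 4 (true and estimated gaps).** By Lemma 6 and (13), there is $C$ with $1\le C\lesssim1$, independent of $k$, such that
$$\mathrm{gap}(\pi)\le2\,\mathrm{gap}_{k+1}(\pi)+C\Delta_k+e(\pi)+e(\pi^*),$$
$$\mathrm{gap}_{k+1}(\pi)\le2\,\mathrm{gap}(\pi)+C\Delta_k+e(\pi)+e(\pi'),$$
where $e(\pi)=C\sqrt{\Delta_k\,\mathrm{gap}_k(\pi)}$. We claim that, for all policies,
$$\mathrm{gap}\le4\,\mathrm{gap}_k+100C^2\Delta_k,\qquad\mathrm{gap}_k\le4\,\mathrm{gap}+100C^2\Delta_k . \tag{14}$$

For the model $M_0$, (3) gives $\mathcal E\lesssim B\sqrt{d/n}\le\Delta_0$. So (14) holds at $k=0$ by Lemma 6, after enlarging $C$ if necessary.

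If (14) holds at $k$, then
$$e(\pi)\le2C\sqrt{\Delta_k\,\mathrm{gap}(\pi)}+10C^2\Delta_k\le\tfrac12\mathrm{gap}(\pi)+12C^2\Delta_k .$$
The first inequality of this step now yields $\mathrm{gap}\le4\,\mathrm{gap}_{k+1}+50C^2\Delta_k$. In particular $\mathrm{gap}(\pi')\le50C^2\Delta_k$. The second inequality then yields $\mathrm{gap}_{k+1}\le\frac52\mathrm{gap}+50C^2\Delta_k$. Since $\Delta_k=\sqrt2\,\Delta_{k+1}$, this proves (14) at $k+1$.

By (13) and (14), $\mathrm{gap}(\mu_k)\lesssim\Delta_k$. This also holds in the last, unfinished episode, since the first bound in (13) uses none of its data.

**Step 5 (summing up).** Smoothing changes each column of $O$ by at most $2/B$ in $\ell_1$. Lemma 5 and subadditivity of $\max_bV_k(b)$ give
$$V_N^*\le\Big\lceil\frac NB\Big\rceil\Big(V_B(\omega)+\frac1\epsilon\Big)+\frac{4N}{B\epsilon^2}.$$
Hence $V_N^*-(N/B)V_B(\omega)\lesssim\sqrt{dN}$. It remains to compare the learner with the reward rate $V_B(\omega)/B\le1$.

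There are $O(\log N)$ episodes. Probes, waiting periods and a final incomplete block occupy $\lesssim n+N/B+B\lesssim\zeta\sqrt{dN}$ steps, and each such step costs at most 1. Each complete block of episode $k$ costs $\mathrm{gap}(\mu_k)$ in conditional expectation. The blocks of one episode therefore cost
$$\lesssim Lm\Delta_k=L\sqrt{mBd}\le L\sqrt{dN}.$$
Adding these terms and the $O(1)$ contribution of the failure events gives $\mathrm{Reg}_N\lesssim\zeta\sqrt{dN}$. ∎

## Appendix E. Proof of Theorem 3

The states are $\pm1$, and the initial state is uniform. Under every action the state is kept with probability $3/4$. Let $k=\lfloor Y/2\rfloor-1$. The observations are two symbols $+$ and $-$, together with pairs $(j,i)\in[k]\times\{\pm1\}$. One symbol is unused if $Y$ is odd.

Fix $u\in\{\pm1\}^k$ and put $\alpha=\frac14\sqrt{k/N}$. State $x$ emits its own sign with probability $1/2$, and emits $(j,i)$ with probability $(1+\alpha xiu_j)/(4k)$. The assumptions hold with the stated constants.

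**The term $\sqrt{AN}$.** Fix $u$, and let the rewards be Bernoulli with means that depend only on the action. This is a stochastic $A$-armed bandit, whose minimax regret is $\Omega(\sqrt{AN})$ for $N\ge A$ (Auer et al., 2002).

**The term $\sqrt{YN}$.** Let action 1 pay $\frac35\mathbb 1\{y_{t+1}=+\}$, and let every other action pay $\mathbb 1\{y_{t+1}=-\}$. Actions do not affect observations, and rewards carry no further information. So the optimal policy is myopic, and every step has nonnegative expected regret. If $z=\mathbb E[x_t\mid y_1,\dots,y_t]$, the advantage of action 1 over the others is $(z-\frac12)/5$.

For $t\ge2$, let $E_{t,j}$ be the event that $y_{t-1}=+$ and $y_t=(j,i)$ for some $i$. It has probability $1/(8k)$ under every $u$. On this event,
$$z-\frac12=\frac{\frac34\alpha iu_j}{1+\frac12\alpha iu_j}.$$
So action 1 is correct exactly when $iu_j=1$, and a wrong choice costs at least $\alpha/10$.

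Compare $u$ with the vector obtained by flipping $u_j$, conditionally on $E_{t,j}$. The hidden path has the same law in both cases. Given that path, step $t$ contributes at most $4\alpha^2$ to the Kullback–Leibler divergence, and each earlier step contributes at most $4\alpha^2/(2k)$. The divergence between the two laws of $y_1,\dots,y_t$ is therefore at most
$$4\alpha^2\Big(1+\frac N{2k}\Big)\le\frac38 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. The two conditional error probabilities thus average at least $1/4$.

Averaging over $u$ and summing over $t$ and $j$, the regret is at least
$$(N-1)\cdot k\cdot\frac1{8k}\cdot\frac14\cdot\frac\alpha{10}=\Omega(\sqrt{YN}).$$
The larger of the two lower bounds is $\Omega(\sqrt{(Y+A)N})$. ∎
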